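\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newenvironment{thmproof}[1]{\par\medskip\noindent\textit{Proof of #1: }}{\hfill$\square$\par\medskip}
\newcommand{\osc}[1]{[\![#1]\!]}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\aU}{\alpha_{\mathrm U}}
\newcommand{\aF}{\alpha_{\mathrm{FPI}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Critical Temperatures for Solving Continuous-Time\\ Mean Field Games with Finite State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

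\begin{document}
\maketitle

\begin{abstract}
Entropy regularization makes continuous-time finite-state mean field games solvable by fixed-point iteration, provided that the temperature is high enough. Existing guarantees require a temperature exponential in the horizon $T$, or a discount rate that dominates the jump rates. For undiscounted games with Lipschitz data, we determine the optimal temperature threshold and convergence rate up to an absolute factor, for all parameter values and any number of states. Both are given by the principal eigenvalue of a scalar boundary value problem. For separable games, this eigenvalue is exactly the threshold for uniqueness. If the rates do not depend on the mean field, the threshold is linear in $T$. In general, it is bounded in $T$ if and only if $K<2\kappa+\rho$, where $K$ is the Lipschitz constant of the rates, $\kappa$ the mixing rate and $\rho\ge0$ the discount rate. Beyond the worst case, we show that a mixing game whose uniform policy leads to a stable rest point has a horizon-independent threshold, however strong the interaction.
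\end{abstract}

\section{Introduction}
Mean field games (MFGs) \cite{HMC,LL} describe the equilibria of large populations through a single representative agent. In epidemics and queueing, this agent is naturally a continuous-time Markov chain on a finite set. Equilibria of such games are unique for short horizons or under monotonicity \cite{GMS,CF}, and monotonicity also yields convergent algorithms \cite{BEVZ}. Without such structure, a standard remedy is to add an entropy bonus with temperature $\alpha$ \cite{CK,AKS}.

Eich, Fabian, Cui and Koeppl \cite{EFCK} brought the resulting regularized equilibria (RE) to continuous time. Their main convergence result \cite[Thm.~2]{EFCK} states that, for Lipschitz data, the map behind fixed-point iteration (FPI) has a Lipschitz constant that vanishes as $\alpha\to\infty$. The constant in their proof is exponential in $|\X|^2T$, where $|\X|$ is the number of states and $T$ the horizon. Since a high temperature distorts the game, one would like to know how much of it is really needed.

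The closest later work is by Yan, Ayd{\i}n and Ba\c{s}ar \cite{YAB}. Following discrete-time work \cite{ABS,AB}, they majorize the propagation of errors by a positive operator and use its spectral radius as a contraction criterion. They obtain a horizon-independent threshold when the discount rate is large compared with all jump rates. Span seminorms give contraction for average-reward games \cite{ASAK}, and for diffusions, long horizons have been treated under smallness conditions \cite{CP,CCDE}. All these conditions are sufficient ones.

We keep the positive-operator approach, and find an operator that an actual game attains. The main new estimate bounds the total influence of an agent's actions on a bounded observable. It is a continuous-time relative of the total variance bounds of reinforcement learning \cite{AMK,Tia}, sharpened by the observation that actions have no effect before the first controlled jump. Our examples use herding, a familiar cause of non-uniqueness \cite{CDFP,BZ}. This paper contributes the following.
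\begin{itemize}
\item Under the hypotheses of \cite{EFCK}, we show that the FPI map is $20\alpha_*/\alpha$-Lipschitz, for a dimension-free eigenvalue $\alpha_*$. Six-state games show that the rate $\alpha_*/\alpha$ cannot be beaten, and that uniqueness fails below $\alpha_*$.
\item For separable games, we obtain the exact uniqueness threshold. If the rates are also independent of the mean field, we obtain the exact worst-case rate of FPI.
\item We determine when the threshold is bounded in $T$, and when it grows exponentially. This removes the jump rates from the discount condition of \cite{YAB}, and the resulting condition is necessary.
\item For individual games, we derive a horizon-independent threshold from stability alone, without discounting, monotonicity or weak interaction.
\end{itemize}

\section{MFGs in Continuous Time with Finite State Spaces}
This section recalls the model of \cite{EFCK} and names the constants on which our results depend.

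\textit{Notation: Distributions are row vectors with the $L_1$ norm $\|\cdot\|$. For a function $f$ on a finite set, $\osc f=(\max f-\min f)/2$, so that $|vf|\le\|v\|\osc f$ whenever the entries of $v$ sum to zero. For $a\in\mathbb R$, let $(S_af)(s)=\int_0^se^{-a(s-\tau)}f(\tau)\dd\tau$ and $\omega_a(s)=\int_0^se^{-a\tau}\dd\tau$.}

\subsection{Mean Field Game}
A game has finite state and action sets $\X,\U$, an initial distribution $\mu_0$, running rewards $r(x,u,\nu)$, a terminal reward $q(x)$, and generator matrices $\Lambda_u(\nu)=(\Lambda(x,y,u,\nu))_{x,y}$, where $\nu\in\mathcal P(\X)$. A measurable Markov policy $\pi$ induces the mean field $\mu=\Gamma_\M(\pi)$ on $[0,T]$ through
\begin{equation}\label{eq:forward}
\dot\mu_t(y)=\sum_{x,u}\mu_t(x)\pi_t(u\mid x)\Lambda(x,y,u,\mu_t).
\end{equation}
Let $B=\sup_{x,u,\nu}\sum_y|\Lambda(x,y,u,\nu)|$. We write $\M$ for the convex set of $B$-Lipschitz curves in $\mathcal P(\X)$ that start at $\mu_0$. It contains every induced mean field.

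\subsection{Regularized Equilibria}
Given $\mu\in\M$, the soft value function solves
\begin{equation}\label{eq:hjb}
-\dot V_t(x)=\alpha\log\sum_ue^{Q_t(x,u)/\alpha}-\rho V_t(x),\qquad V_T=q,
\end{equation}
where $Q_t(x,u)=r(x,u,\mu_t)+(\Lambda_u(\mu_t)V_t)(x)$. The model of \cite{EFCK} has discount rate $\rho=0$. We allow $\rho\ge0$ in order to cover \cite{YAB}. Write $Q=\Gamma_Q(\mu)$, and let $\Gamma_\Pi(Q)$ be the softmax policy $\pi_t(u\mid x)\propto e^{Q_t(x,u)/\alpha}$.

\begin{definition}[RE]
A policy $\pi$ is an RE if $\pi=\Gamma_\Pi(\Gamma_Q(\Gamma_\M(\pi)))$.
\end{definition}

\begin{assumption}\label{ass}
There are constants $\lambda,L,R>0$ and $K,M,\kappa\ge0$ such that, for all $x\ne x'$, $u,u'$ and $\nu,\nu'$,
\begin{gather}
\osc q\le M,\qquad\osc{r(\cdot,\cdot,\nu)}\le R,\qquad\osc{r(\cdot,\cdot,\nu)-r(\cdot,\cdot,\nu')}\le L\|\nu-\nu'\|,\label{A1}\\
\sum_y|\Lambda(x,y,u,\nu)-\Lambda(x,y,u,\nu')|\le K\|\nu-\nu'\|,\label{A2}\\
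\sum_{y\ne x}\Big(\Lambda(x,y,u,\nu)-\min_{u''}\Lambda(x,y,u'',\nu)\Big)\le\lambda,\label{A3}\\
\Lambda(x,x',u,\nu)+\Lambda(x',x,u',\nu)+\sum_{y\ne x,x'}\min\{\Lambda(x,y,u,\nu),\Lambda(x',y,u',\nu)\}\ge\kappa.\label{A4}
\end{gather}
\end{assumption}

Here $\lambda$ bounds only the controlled part of the jump rate, and $\kappa$ is a Dobrushin mixing rate. The choice $\kappa=0$ is always valid, so Assumption~\ref{ass} holds for every game with Lipschitz data.

A game is \emph{separable} if $r(x,u,\nu)-r(x,u,\nu')$ and $\Lambda_u(\nu)-\Lambda_u(\nu')$ do not depend on $u$. Fix $T$, $\rho$ and the constants above. Let $\mathcal G_1$ be the class of all games that satisfy Assumption~\ref{ass}, with arbitrary $\X,\U,\mu_0$, and let $\mathcal G_0$ consist of its separable members. We treat both classes $\mathcal G_\sigma$, $\sigma\in\{0,1\}$, at once.

\section{Learning Regularized Mean Field Equilibria}
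We now state the results. All proofs are in the appendix.

\paragraph{Fixed-point iteration.}
The mean fields generated by FPI \cite[Alg.~1]{EFCK} satisfy
\[
\mu^0=\Gamma_\M(\pi^0),\qquad\mu^{k+1}=\Phi(\mu^k),\qquad\Phi=\Gamma_\M\circ\Gamma_\Pi\circ\Gamma_Q.
\]
We also use the classical Picard map $\Psi$ (see, e.g., \cite{CF}). Here $\Psi(\mu)$ is the flow of laws of one agent who plays $\Gamma_\Pi(\Gamma_Q(\mu))$ under the rates $\Lambda_u(\mu_t)$. The fixed points of either map correspond one-to-one to the RE.

\begin{definition}[Critical temperatures]
Let $\aU$ be the infimum of all $a\ge0$ such that every game in $\mathcal G_\sigma$ has exactly one RE at every $\alpha>a$. Define $\aF$ in the same way, requiring in addition that FPI converges to this RE from every initial policy.
\end{definition}

Both temperatures are governed by one operator on $C[0,T]$. Put
\[
p(t)=\frac{\kappa+\lambda e^{-(\kappa+\lambda)t}}{\kappa+\lambda},\qquad
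b(t)=Me^{-(\kappa+\rho)(T-t)}+R\,\omega_{\kappa+\rho}(T-t),\qquad\ell=L+Kb,
\]
and
\begin{equation}\label{eq:G}
(Ff)(\tau)=\sigma\ell(\tau)f(\tau)+\lambda\int_\tau^Te^{-(\kappa+\rho)(t-\tau)}\ell(t)f(t)\dd t,\qquad Gf=\lambda S_{\kappa-K}(p\,Ff).
\end{equation}
Let $\alpha_*$ be the spectral radius of $G$. By Lemma~\ref{lem:eig}, it has an eigenfunction $\varphi$ that is positive on $(0,T]$. Equivalently, $\alpha_*$ is the largest $\alpha$ for which
\begin{equation}\label{eq:bvp}
\dot\varphi=(K-\kappa)\varphi+\frac{\lambda p}{\alpha}(\sigma\ell\varphi+\lambda z),\qquad-\dot z=\ell\varphi-(\kappa+\rho)z,\qquad\varphi(0)=z(T)=0
\end{equation}
has a nonzero solution. For a weight $\psi$, let $d_\psi(\mu,\mu')=\sup_{0<t\le T}\|\mu_t-\mu'_t\|/\psi(t)$. Finally, set
\[
c=1+\sigma\quad\text{if }\kappa=0,\qquad c=3+2\sigma\quad\text{if }\kappa>0.
\]

\begin{theorem}\label{thm:upper}
Let $\rho=0$. The following holds for every game in $\mathcal G_\sigma$ and every $\alpha>0$.
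\begin{itemize}
\item[(a)] The map $\Phi$ is $20\alpha_*/\alpha$-Lipschitz on $(\M,d_\varphi)$. If $K=0$, it is $c\alpha_*/\alpha$-Lipschitz.
\item[(b)] If $\alpha>c\alpha_*$, then $\Psi$ is a contraction on $(\M,d_\varphi)$ with constant $1-(1-c\alpha_*/\alpha)e^{-KT}$.
\end{itemize}
\end{theorem}

The converse holds for all values of the parameters.

\begin{theorem}\label{thm:lower}
Let $\rho\ge0$, $\alpha>0$ and $\zeta\in(0,1]$ with $\zeta<\alpha_*/\alpha$. There are a game in $\mathcal G_\sigma$ with six states and two actions, an RE mean field $\bar\mu$, an initial policy and a constant $\eta>0$ such that FPI satisfies
\[
\|\mu^k_T-\bar\mu_T\|\ge\eta\,\zeta^k\qquad\text{for all }k.
\]
If $\alpha<\alpha_*$, the game can be chosen to have at least three RE.
\end{theorem}

\begin{corollary}\label{cor}
For $\rho=0$, we have $\alpha_*\le\aU\le c\alpha_*$ and $\aU\le\aF\le20\alpha_*$. If $\sigma=\kappa=0$, then $\aU=\alpha_*$. If also $K=0$, then $\aF=\alpha_*$, and the worst-case linear rate of FPI at any $\alpha>\alpha_*$ is exactly $\alpha_*/\alpha$.
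\end{corollary}

\paragraph{Dependence on the horizon.}
A perturbation of the mean field can grow forward in time at rate $K-\kappa$, while its effect on earlier decisions decays at rate $\kappa+\rho$. The difference of the two rates decides the behavior for long horizons.

\begin{theorem}\label{thm:horizon}
Fix all parameters except $T$, and let $\gamma=K-2\kappa-\rho$. Each of $\aU$ and $\aF$ is bounded in $T$ if and only if $\gamma<0$. More precisely, both behave as follows.
\begin{itemize}
\item[(a)] If $\gamma<0$, they are at most
\begin{equation}\label{eq:free}
\bar\alpha=\Big(L+K\max\Big\{M,\frac R{\kappa+\rho}\Big\}\Big)\frac{2\lambda}{|\gamma|}\Big(\sigma+\frac{2\lambda}{|\gamma|}\Big),
\end{equation}
and $\Phi$ is $\bar\alpha/\alpha$-Lipschitz for the weight $e^{(K+\rho)t/2}$.
\item[(b)] If $K=\kappa=\rho=0$, they equal $(1+o(1))L\lambda T$ as $T\to\infty$, and $\Phi$ is $L(\lambda T+\sigma\sqrt{\lambda T})/\alpha$-Lipschitz in the uniform metric.
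\item[(c)] If $\gamma=0$, they are $\Omega(T)$ and $O(T^2)$. If also $\kappa>0$, they are $\Theta(T^2)$.
\item[(d)] If $\gamma>0$, they are $\Theta(e^{\gamma T})$.
\end{itemize}
\end{theorem}

For comparison, \cite[Thm.~3.1]{YAB} requires $\rho>K+2B$. In our notation, its threshold is at least
\[
\Big(L+KM+\frac{KR}{\rho-B}\Big)\frac B{a_1}\Big(1+\frac B{a_2}\Big),\qquad a_1,a_2>0,\quad a_1+a_2=\rho-K-2B.
\]
The values $\lambda=B/2$, $\kappa=0$ and $\sigma=1$ are always admissible. With them, part (a) requires only $\rho>K$, and \eqref{eq:free} is strictly smaller because $|\gamma|>a_1,a_2$. If $K<2\kappa$, no discounting is needed.

\paragraph{Stable games.}
Part (d) is a worst-case statement. A given game can do much better, because high-temperature policies are close to uniform.

\begin{assumption}\label{ass:stable}
(i) Some state can be reached from every state along edges $x\to y$ with $\inf_\nu\sum_u\Lambda(x,y,u,\nu)>0$. (ii) The rates are continuously differentiable in $\nu$. Under the uniform policy, the solution of \eqref{eq:forward} converges to some $\nu_*$ as $t\to\infty$, and the Jacobian of its vector field at $\nu_*$, acting on vectors with zero sum, has only eigenvalues with negative real part.
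\end{assumption}

\begin{theorem}\label{thm:stable}
For a game satisfying Assumptions~\ref{ass} and~\ref{ass:stable}, there is a constant $C$, independent of $T$, such that $\Phi$ is $C/\alpha$-Lipschitz on $\M$ in the uniform metric for all $\alpha\ge C$. Hence, for $\alpha>C$, the RE is unique and FPI converges at rate $C/\alpha$ on every horizon.
\end{theorem}

\paragraph{Fictitious play.}
The update of \cite[Alg.~2]{EFCK} is $\mu\mapsto\beta\mu+(1-\beta)\Phi(\mu)$. Whenever one of the results above gives $\Phi$ a Lipschitz constant $L_\alpha<1$, the triangle inequality shows that this update contracts with constant $\beta+(1-\beta)L_\alpha$.

\section{Examples}
We evaluate the bounds analytically in three cases.

First, let $\sigma=K=\kappa=\rho=0$. Then \eqref{eq:bvp} reads $\ddot z=-(L\lambda^2/\alpha)e^{-\lambda t}z$ with $\dot z(0)=z(T)=0$. In the variable $2\sqrt{L/\alpha}\,e^{-\lambda t/2}$, this is Bessel's equation of order zero. Therefore $\aU=\aF=4L/\xi^2$, where $\xi$ is the smallest positive root of
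\[
J_1(\xi)\,Y_0(\xi e^{-\lambda T/2})=Y_1(\xi)\,J_0(\xi e^{-\lambda T/2}).
\]

Next, consider the Left-Right problem of \cite{EFCK}. An agent either stays or switches sides at rate $0.2$, and earns $-2\nu(\mathrm L)$ on the left and $-\nu(\mathrm R)$ on the right. Thus $\lambda=0.2$, $L=3/4$ and $\sigma=K=0$. At $T=50$, the estimate in \cite{EFCK} contains the factor $e^{40}-1$, whereas Theorem~\ref{thm:horizon}(b) gives convergence for $\alpha>7.5$. One can say more. For $K=0$, the proof of Theorem~\ref{thm:horizon}(a) uses \eqref{A4} only through the decay \eqref{eq:mix} under softmax best responses. Here the two switching probabilities of such a policy sum to one, so \eqref{eq:mix} holds with $\kappa=0.2$. Hence FPI converges for all $\alpha>3/4$ on every horizon. This agrees with the convergence at $\alpha=1$ and the oscillation at $\alpha=0.1$ reported in \cite{EFCK}.

Finally, the epidemic game of \cite{EFCK} has recovery rate $0.2$, and infection rate $5\nu(\mathrm I)$ outside quarantine and zero inside. Its constants $K=5$ and $\kappa=0.2$ place it in the exponential regime. However, recovery gives Assumption~\ref{ass:stable}(i). Under the uniform policy, the infected fraction solves $\dot y=2.5y(1-y)-0.2y$ with $y(0)=0.01$. It converges to $0.92$, where the Jacobian is $-2.3$. Theorem~\ref{thm:stable} therefore gives a threshold independent of $T$.

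\section{Conclusion and Discussion}
The temperature needed by FPI does not grow with the number of states, and it can be exponential in the horizon only if the rates depend on the mean field. Without discounting, one eigenvalue determines it up to an absolute factor, and exactly in the cases of Corollary~\ref{cor}. We have not optimized the factor $20$. With discounting, we have located the boundary $K=2\kappa+\rho$, but in the borderline case $\kappa=0$, $K=\rho>0$ our bounds leave the growth between $T$ and $T^2$.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Proofs}

\begin{lemma}\label{lem:eig}
We have $\alpha_*>0$ and $G\varphi=\alpha_*\varphi$ for some $\varphi$ such that $\varphi(t)/t$ lies between two positive constants. The metric $d_\varphi$ is finite and complete on $\M$, and so is $d_\psi$ for any continuous $\psi>0$.
\end{lemma}

\begin{thmproof}{Lemma~\ref{lem:eig}}
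The operator $G$ preserves nonnegativity, and it is compact by the Arzel\`a--Ascoli theorem. If $f\ge0$ is nonzero, then $Ff(0)>0$. Hence $Gf$ is a $C^1$ function that vanishes at $0$, has positive derivative there, and is positive on $(0,T]$. For $f$ supported in $[T/2,T]$, this gives $Gf\ge af$ with $a>0$, so $\alpha_*\ge a$. By the Krein--Rutman theorem \cite{KR}, the spectral radius of a compact positive operator on $C[0,T]$, if positive, has a nonnegative eigenfunction $\varphi$. The bounds follow from $\varphi=G\varphi/\alpha_*$. The metrics are finite because $\|\mu_t-\mu_t'\|\le2Bt$, and complete because $\M$ is closed under uniform limits.
\end{thmproof}

We next record three facts. They hold for any continuous time-dependent rates $\Lambda_u$ satisfying \eqref{A3} and \eqref{A4}, and any continuous rewards with $\osc{r_t}\le R$. These conditions are preserved by convex combinations. For a continuous policy $\pi$, let $A(x,y)=\sum_u\pi(u\mid x)\Lambda_u(x,y)$, with transition matrices $P_{t,s}$. We write $\Var_\pi$ and $\Cov_\pi$ for moments over $u\sim\pi(\cdot\mid x)$; they are functions of $x$.

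\emph{Mixing.} By \eqref{A4} and concavity of the minimum, any two rows of $I+\epsilon A$ share mass at least $\kappa\epsilon$ for small $\epsilon$. So $I+\epsilon A$ contracts $\osc\cdot$ by the factor $1-\kappa\epsilon$. Passing to the limit in products of such matrices gives
\begin{equation}\label{eq:mix}
\osc{P_{t,s}f}\le e^{-\kappa(s-t)}\osc f.
\end{equation}

\emph{Controlled jumps.} Let $\Lambda^{\min}$ be the generator with off-diagonal entries $\min_u\Lambda_u(x,y)$. By \eqref{A3}, there are stochastic matrices $N_u$ such that
\begin{equation}\label{eq:split}
\Lambda_u=\Lambda^{\min}+\lambda(N_u-I),\qquad\text{and hence}\qquad\osc{u\mapsto\Lambda_uf(x)}\le\lambda\osc f.
\end{equation}

\emph{Values.} Let $\hat\pi$ be the average of $\Gamma_\Pi(aQ)$ over $a\in[0,1]$. Then $\alpha\log\sum_ue^{Q(x,u)/\alpha}=\alpha\log|\U|+\sum_u\hat\pi(u\mid x)Q(x,u)$. So, up to a function of time alone, $V$ is the unregularized value of $\hat\pi$. By \eqref{eq:mix},
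\begin{equation}\label{eq:value}
\osc{V_t}\le b(t).
\end{equation}

The following lemma is the key estimate. Put $\omega=\omega_{\max\{\lambda,2\kappa\}}$, and read $4/0$ as $\infty$.

\begin{lemma}\label{lem:var}
Let $h_\tau=P_{\tau,m}f$ with $\osc f\le1$. Let $n_\tau$ be distributions with $\dot n=n(A+E)$, where the rows of $E_\tau$ have zero sum and norm at most $2K$. Put $W=\int_0^mn_\tau\Var_\pi(\Lambda_uh_\tau)\dd\tau$. Then
\[
W\le\lambda^2\omega(m)\quad\text{if }E=0,\qquad W\le2\lambda^2\omega(m)\big(1+K\min\{m,4/\kappa\}\big)\quad\text{in general}.
\]
\end{lemma}

\begin{thmproof}{Lemma~\ref{lem:var}}
A standard deviation is at most half the range, so \eqref{eq:mix} and \eqref{eq:split} give $W\le\lambda^2\omega_{2\kappa}(m)$. After subtracting a constant, we may assume $|h_\tau|\le1$. Let $N(x,y)=\sum_u\pi(u\mid x)N_u(x,y)$ and $D=Nh^2-(Nh)^2$. The law of total variance gives $\Var_\pi(\Lambda_uh)\le\lambda^2D$. Moreover,
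\begin{equation}\label{eq:carre}
(Ah^2-2h\,Ah)(x)=\sum_yA(x,y)(h(y)-h(x))^2\ge\lambda\sum_yN(x,y)(h(y)-h(x))^2\ge\lambda D(x).
\end{equation}

Suppose $E=0$. Let $n^-$ solve $\dot n^-=n^-(\Lambda^{\min}-\lambda I)$ with $n^-_0=n_0$. It is nonnegative with mass $e^{-\lambda\tau}$, and describes the agents without a controlled jump so far. The remainder $n^+=n-n^-$ solves $\dot n^+=n^+A+\lambda n^-N$ with $n^+_0=0$, so it is nonnegative too. Using $\dot h=-Ah$ and \eqref{eq:carre},
\[
\frac{\mathrm d}{\mathrm d\tau}(n^+h^2)=n^+(Ah^2-2h\,Ah)+\lambda n^-Nh^2\ge\lambda\,nD.
\]
Since $n^+_mh_m^2\le1-e^{-\lambda m}$, we get $W\le\lambda^2\omega_\lambda(m)$. This proves the first claim.

In general, \eqref{eq:carre} gives $\frac{\mathrm d}{\mathrm d\tau}(nh^2)\ge\lambda\,nD-2K\osc{h^2}$, and $\osc{h_\tau^2}\le\min\{1/2,\,2e^{-\kappa(m-\tau)}\}$. Integration yields $W\le\lambda(1+K\min\{m,4/\kappa\})$. The second claim follows because $\min\{\omega_{2\kappa}(m),1/\lambda\}\le2\omega(m)$.
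\end{thmproof}

\begin{thmproof}{Theorem~\ref{thm:upper}}
We bound the sensitivity of the mean field by an integral operator, and then compare that operator with $G$.

\paragraph{Sensitivity formula.}
In this step $\rho\ge0$ is arbitrary. Take $\mu,\mu',\nu,\nu'\in\M$ and put $\delta(t)=\|\mu_t-\mu_t'\|$. For $\theta\in[0,1]$, define
\begin{align*}
r^\theta&=\theta r(\cdot,\cdot,\mu_t)+(1-\theta)r(\cdot,\cdot,\mu'_t),\\
\tilde\Lambda^\theta_u&=\theta\Lambda_u(\mu_t)+(1-\theta)\Lambda_u(\mu_t'),\qquad
\Lambda^\theta_u=\theta\Lambda_u(\nu_t)+(1-\theta)\Lambda_u(\nu_t').
\end{align*}
Let $V^\theta$ solve \eqref{eq:hjb} with data $r^\theta,\tilde\Lambda^\theta$, and let $\pi^\theta$ be its softmax policy. Let $A,P$ and $\tilde A,\tilde P$ be the generators and transition matrices of $\pi^\theta$ under $\Lambda^\theta$ and $\tilde\Lambda^\theta$, respectively. By \eqref{A2}, the rows of $A-\tilde A$ have norm at most $2K$. Let $n^\theta_s=\mu_0P_{0,s}$ and $\Delta(s)=\|n^1_s-n^0_s\|$. Since the data are affine in $\theta$, the functions $V^\theta,\pi^\theta,n^\theta$ are $C^1$ in $\theta$. We drop the superscript.

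Let $g_t(x,u)=\partial_\theta r(x,u)+((\partial_\theta\tilde\Lambda_u)V_t)(x)$ and $\bar g_t(x)=\sum_u\pi_t(u\mid x)g_t(x,u)$. By \eqref{A1}, \eqref{A2} and \eqref{eq:value}, we have $\osc{\bar g_t}\le\osc{g_t}\le\ell(t)\delta(t)$. If $\sigma=0$, then $g$ does not depend on $u$. Differentiating \eqref{eq:hjb} gives
\begin{equation}\label{eq:Z}
w_\tau:=\partial_\theta V_\tau=\int_\tau^Te^{-\rho(t-\tau)}\tilde P_{\tau,t}\bar g_t\dd t,\qquad Z:=\partial_\theta Q=g+\tilde\Lambda_uw.
\end{equation}
Also $\alpha\,\partial_\theta\pi(u\mid x)=\pi(u\mid x)\big(Z(x,u)-\sum_{u'}\pi(u'\mid x)Z(x,u')\big)$. By \eqref{eq:mix} and \eqref{eq:split},
\begin{equation}\label{eq:policy}
\alpha\|\partial_\theta\pi_\tau(\cdot\mid x)\|\le\osc{Z_\tau(x,\cdot)}\le(F\delta)(\tau).
\end{equation}
Fix $s$ and $f$ with $|f|\le1$, and put $h_\tau=P_{\tau,s}f$. Duhamel's formula reads $\partial_\theta n_sf=\int_0^sn_\tau(\partial_\theta A_\tau)h_\tau\dd\tau$. Splitting $\partial_\theta A$ into the change of the rates and the change of the policy, we obtain
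\begin{equation}\label{eq:sens}
|\partial_\theta n_sf|\le K\big(S_\kappa\|\nu-\nu'\|\big)(s)+\frac1\alpha\int_0^sn_\tau\big|\Cov_\pi(\Lambda_uh_\tau,Z_\tau)\big|\dd\tau.
\end{equation}
Any bound on the right side that is uniform in $f$ and $\theta$ is a bound on $\Delta(s)$.

\paragraph{Covariance bound.}
From now on $\rho=0$. For a function $v$, define
\[
(H_v\delta)(s)=\lambda^2\int_0^Te^{-\kappa|s-t|}\,v(s\wedge t)\,\ell(t)\delta(t)\dd t.
\]
Insert \eqref{eq:Z} into the integral in \eqref{eq:sens}. The term $g$ contributes at most $\sigma\lambda S_\kappa(\ell\delta)(s)$. By Fubini's theorem, the term $\tilde\Lambda_uw$ contributes at most
\[
\int_0^T\!\int_0^{s\wedge t}n_\tau\big|\Cov_\pi(\Lambda_uh_\tau,\tilde\Lambda_u\tilde P_{\tau,t}\bar g_t)\big|\dd\tau\dd t.
\]
For $m=s\wedge t$, we have $\osc{h_m}\osc{\tilde P_{m,t}\bar g_t}\le e^{-\kappa|s-t|}\ell(t)\delta(t)$. Apply the Cauchy--Schwarz inequality to the inner integral. Then use Lemma~\ref{lem:var} for the rates $\Lambda$ with $E=0$, and for the rates $\tilde\Lambda$ with $E=A-\tilde A$. The result is
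\begin{equation}\label{eq:main}
\Delta\le KS_\kappa\|\nu-\nu'\|+\frac1\alpha\big(H_v\delta+\sigma\lambda S_\kappa(\ell\delta)\big),
\end{equation}
where $v=\omega$ if $\Lambda^\theta=\tilde\Lambda^\theta$ for all $\theta$, and $v(m)=\omega(m)\sqrt{2(1+K\min\{m,4/\kappa\})}$ in general.

\paragraph{Comparison with $G$.}
Every $C^1$ function $v$ with $v(0)=0$ satisfies
\begin{equation}\label{eq:kernel}
e^{-\kappa|s-t|}v(s\wedge t)=\int_0^{s\wedge t}e^{-\kappa(s-\tau)}e^{-\kappa(t-\tau)}(\dot v+2\kappa v)(\tau)\dd\tau.
\end{equation}
Put $v_0=S_{2\kappa}p$, so that $\dot v_0+2\kappa v_0=p$. Then
\[
H\delta:=\lambda S_\kappa(p\,F\delta)=H_{v_0}\delta+\sigma\lambda S_\kappa(p\ell\delta).
\]
The operator $\mathcal R=(I-KS_\kappa)^{-1}=I+KS_{\kappa-K}$ is positive and satisfies $\mathcal RS_\kappa=S_{\kappa-K}$. Thus $G=\mathcal RH$. We claim that
\begin{equation}\label{eq:scalar}
1-p\le2\lambda v_0,\qquad\omega\le3v_0.
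\end{equation}
The function $y=1-p$ has $\dot y=\lambda p-\kappa y\ge0$. Hence $\dot y+2\kappa y\le2\lambda p$, which gives the first inequality. The function $\bar p=\dot\omega+2\kappa\omega$ takes values in $[0,1]$ and satisfies
\[
\dot{\bar p}=2\kappa-\max\{\lambda,2\kappa\}\,\bar p\le3\kappa-(\kappa+\lambda)\bar p.
\]
Since $\dot p=\kappa-(\kappa+\lambda)p$ and $p(0)=1$, we get $\bar p\le3p$, which gives the second.

By \eqref{eq:scalar},
\begin{equation}\label{eq:compare}
H_\omega\delta\le3H_{v_0}\delta,\qquad\lambda S_\kappa(\ell\delta)\le\lambda S_\kappa(p\ell\delta)+2H_{v_0}\delta.
\end{equation}
If $\kappa=0$, then $\omega=v_0$ and $1-p=\lambda v_0$, so the factors $3$ and $2$ become $1$. In both cases,
\begin{equation}\label{eq:c}
H_\omega\delta+\sigma\lambda S_\kappa(\ell\delta)\le c\,H\delta.
\end{equation}

\paragraph{Lipschitz $\Phi$.}
Choose $\nu=\Phi(\mu)$ and $\nu'=\Phi(\mu')$. Then $n^1=\nu$ and $n^0=\nu'$. Applying $\mathcal R$ to \eqref{eq:main} gives
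\[
\alpha\Delta\le\mathcal R\big(H_v\delta+\sigma\lambda S_\kappa(\ell\delta)\big).
\]
If $K=0$, we may take $v=\omega$, and \eqref{eq:c} gives $\alpha\Delta\le c\,G\delta$.

For general $K$, we claim that $\mathcal RH_v\delta\le6\,\mathcal RH_\omega\delta$. If $K\le4\kappa$, this holds because $v\le\sqrt{34}\,\omega$. Otherwise $\gamma=K-2\kappa>K/2$, and $v\le\sqrt2(\omega+Kv_1/2)$ with $v_1(m)=m\,\omega(m)$. For $y\in\{\omega,v_1\}$, formula \eqref{eq:kernel} shows that $\mathcal RH_y$ has the kernel
\[
\lambda^2\ell(t)\,e^{(K-\kappa)s-\kappa t}\,\langle\dot y+2\kappa y\rangle,\qquad\text{where }\langle f\rangle=\int_0^{s\wedge t}e^{-\gamma\tau}f(\tau)\dd\tau.
\]
Integration by parts gives $\langle\dot y\rangle\ge\gamma\langle y\rangle$, and concavity of $\omega$ gives $\dot v_1\le2\omega$. Therefore
\[
\langle\dot v_1+2\kappa v_1\rangle\le\frac K\gamma\langle\dot v_1\rangle\le\frac{2K}\gamma\langle\omega\rangle\le\frac2\gamma\langle\dot\omega+2\kappa\omega\rangle.
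\]
The claim follows, since $\sqrt2(1+K/\gamma)\le6$. With \eqref{eq:compare}, we conclude that $\alpha\Delta\le(18+2\sigma)G\delta$. Part (a) now follows from $\delta\le d_\varphi(\mu,\mu')\varphi$ and $G\varphi=\alpha_*\varphi$.

\paragraph{Lipschitz $\Psi$.}
Choose $\nu=\mu$ and $\nu'=\mu'$. Then $n^1=\Psi(\mu)$, $n^0=\Psi(\mu')$ and $v=\omega$. The eigenvalue equation says that $KS_\kappa\varphi=\varphi-H\varphi/\alpha_*$. So \eqref{eq:main} and \eqref{eq:c} give
\[
\Delta\le d_\varphi(\mu,\mu')\Big(\varphi-\Big(1-\frac{c\alpha_*}\alpha\Big)\frac{H\varphi}{\alpha_*}\Big).
\]
Comparing the kernels of $S_\kappa$ and $S_{\kappa-K}$ shows that $H\varphi\ge e^{-KT}G\varphi=e^{-KT}\alpha_*\varphi$. This proves (b).
\end{thmproof}

\begin{thmproof}{Theorem~\ref{thm:lower}}
We use the game of Appendix~\ref{app:game}, with a small parameter $\varepsilon$.

\paragraph{Scalar reduction.}
Given $\mu\in\M$, put $y(t)=\sum_{i,j}i\,\mu_t(i,j)$. We seek the solution of \eqref{eq:hjb} in the form $V_t(i,j)=b_\varepsilon(t)j+z(t)i+a_t(|i|)$. The interaction rates contribute $K\chi(y)(z+b_\varepsilon\xi(i,u))$ to $Q$. With $\ell_\varepsilon=L+Kb_\varepsilon$, we find
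\[
Q_t((i,j),u)=(R_\varepsilon-\kappa_\varepsilon b_\varepsilon)j+(\ell_\varepsilon\chi(y)-\kappa_\varepsilon z)i+\mathbf 1_{i=0}\,u\,(\sigma\ell_\varepsilon\chi(y)+\lambda_\varepsilon z)+\tilde a_t(|i|),
\]
where $\tilde a_t$ is affine in $a_t$. So \eqref{eq:hjb} holds if
\[
-\dot b_\varepsilon=R_\varepsilon-(\kappa_\varepsilon+\rho)b_\varepsilon,\quad b_\varepsilon(T)=M,\qquad-\dot z=\ell_\varepsilon\chi(y)-(\kappa_\varepsilon+\rho)z,\quad z(T)=0,
\]
and $a$ solves the remaining linear equation with $a_T=0$.

Let $F_\varepsilon$ be $F$ with $\lambda_\varepsilon,\kappa_\varepsilon,\ell_\varepsilon$ in place of $\lambda,\kappa,\ell$. The softmax policy is uniform where $i\ne0$, and has mean action $\tanh(F_\varepsilon\chi(y)/\alpha)$ where $i=0$. Under any policy, the mass $p_\varepsilon$ of $\{i=0\}$ solves $\dot p_\varepsilon=\kappa-(\kappa_\varepsilon+\lambda_\varepsilon)p_\varepsilon$ with $p_\varepsilon(0)=1$. The mean $\hat y$ of $i$ under $\Phi(\mu)$ therefore solves
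\begin{equation}\label{eq:T}
\dot{\hat y}=-\kappa_\varepsilon\hat y+K\chi(\hat y)+\lambda_\varepsilon p_\varepsilon\tanh\big(F_\varepsilon\chi(y)/\alpha\big),\qquad\hat y(0)=0.
\end{equation}
This defines a continuous odd map $\mathcal T\colon y\mapsto\hat y$ on $C[0,T]$. It preserves order, by comparison for scalar ODEs. Each fixed point gives an RE through the policy just described. Let $\bar\mu$ belong to the fixed point $0$.

\paragraph{A subsolution.}
Let $G_\varepsilon f=\lambda_\varepsilon S_{\kappa_\varepsilon-K}(p_\varepsilon F_\varepsilon f)$. As $\varepsilon\to0$, the ratios $\lambda_\varepsilon/\lambda$, $p_\varepsilon/p$ and $\ell_\varepsilon/\ell$ tend to $1$ uniformly, and so do the ratios of the exponential factors. Since $\zeta\alpha<\alpha_*$, we can fix $\varepsilon$ and $\zeta'>\zeta$ with $G_\varepsilon\varphi\ge\zeta'\alpha\varphi$.

For small $\eta>0$, both $\eta\varphi$ and $\mathcal T(\eta\varphi)$ are $O(\eta)$, so $\chi$ acts on them as the identity. Also $\tanh a\ge(\zeta/\zeta')a$ for small $a\ge0$. Hence there is $\eta_0>0$ such that
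\begin{equation}\label{eq:sub}
\mathcal T(\eta\varphi)\ge\zeta\eta\varphi\qquad\text{for }0\le\eta\le\eta_0.
\end{equation}

Start FPI from the policy that always plays $u=1$. Its mean $y^0$ solves \eqref{eq:T} with $1$ in place of the hyperbolic tangent. Thus $y^0\ge\lambda_\varepsilon S_{\kappa_\varepsilon}p_\varepsilon\ge\eta\varphi$ for some $\eta\in(0,\eta_0]$, by Lemma~\ref{lem:eig}. By \eqref{eq:sub} and induction, $y^k=\mathcal T^ky^0\ge\zeta^k\eta\varphi$. Since $\|\mu_T^k-\bar\mu_T\|\ge y^k(T)$, the first assertion holds with the constant $\eta\varphi(T)$.

If $\alpha<\alpha_*$, take $\zeta=1$. As $y^1\le y^0$, the sequence $y^k$ decreases. It is uniformly Lipschitz, so it converges uniformly to a fixed point $y^\infty\ge\eta\varphi$. The fixed points $0$ and $\pm y^\infty$ give three distinct RE.
\end{thmproof}

\begin{thmproof}{Corollary~\ref{cor}}
Theorem~\ref{thm:lower} gives the lower bounds. Theorem~\ref{thm:upper}, Lemma~\ref{lem:eig} and Banach's fixed-point theorem give the upper bounds. By \eqref{eq:policy}, the policies converge at the same rate as the mean fields.
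\end{thmproof}

\begin{thmproof}{Theorem~\ref{thm:horizon}}
Let $\bar G=\lambda S_{\kappa-K}F$, which is $G$ with $p$ replaced by $1$. By \eqref{eq:mix}, \eqref{eq:split} and \eqref{eq:policy}, the covariance in \eqref{eq:sens} is at most $\lambda e^{-\kappa(s-\tau)}F\delta(\tau)$ in absolute value. With $\nu=\Phi(\mu)$ and $\nu'=\Phi(\mu')$, this gives $\alpha\Delta\le\bar G\delta$ for every $\rho\ge0$. Consequently, if $\bar G\psi\le a\psi$ for a continuous $\psi>0$, then $\Phi$ is $a/\alpha$-Lipschitz for $d_\psi$. Together with Theorem~\ref{thm:lower}, this yields $\alpha_*\le\aU\le\aF\le a$.

Conjugation by the factor $e^{(\kappa+\rho)t}$ turns $G$ into
\begin{equation}\label{eq:conj}
f\mapsto\lambda\int_0^se^{\gamma(s-\tau)}p(\tau)\Big(\sigma\ell(\tau)f(\tau)+\lambda\int_\tau^T\ell(t)f(t)\dd t\Big)\dd\tau,
\end{equation}
and turns $\bar G$ into the same operator with $p=1$.

\paragraph{Upper bounds.}
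If $\gamma<0$, take $f=e^{\gamma t/2}$ and use $b\le\max\{M,R/(\kappa+\rho)\}$. Each integration in \eqref{eq:conj} multiplies $f$ by at most $2/|\gamma|$, which proves (a). If $\gamma\ge0$, the choice $f=e^{\gamma t}$ gives
\[
a=\lambda\int_0^T\Big(\sigma\ell(\tau)+\lambda e^{-\gamma\tau}\int_\tau^T\ell(t)e^{\gamma t}\dd t\Big)\dd\tau.
\]
For $\gamma>0$, this is $O(e^{\gamma T})$, because $\ell(t)\le L+KM+KR(T-t)$. For $\gamma=0$, either $K=0$ or $\kappa+\rho>0$. So $\ell$ is bounded uniformly in $T$, and $a=O(T^2)$.

In case (b), return to the integral in \eqref{eq:sens}. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:var}, the term $g$ contributes at most $\sigma L\sqrt{\lambda T}\sup\delta$. The other term contributes at most $H_\omega\delta\le L\lambda T\sup\delta$. This is the stated Lipschitz bound.

\paragraph{Lower bounds.}
Let $f=e^{-(\kappa+\rho)t}\varphi$, an eigenfunction of \eqref{eq:conj}. The eigenvalue equation shows that $e^{-\gamma t}f(t)$ is nondecreasing. Evaluating that equation at any $s\in(0,T)$ and using $\ell\ge L$, we get
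\[
\alpha_*\ge L\lambda^2\int_0^sp(\tau)e^{-\gamma\tau}\dd\tau\int_s^Te^{\gamma t}\dd t.
\]
The choice $s=1$ gives $\Omega(e^{\gamma T})$ for $\gamma>0$ and $\Omega(T)$ for $\gamma=0$. If $\gamma=0$ and $\kappa>0$, then $p\ge\kappa/(\kappa+\lambda)$, and $s=T/2$ gives $\Omega(T^2)$. In case (b), $s=\sqrt T$ gives $(1-o(1))L\lambda T$.
\end{thmproof}

\begin{thmproof}{Theorem~\ref{thm:stable}}
All constants in this proof are independent of $T$ and $\alpha$. Call a policy $\eta$-uniform if all its probabilities are within $\eta\le1/(2|\U|)$ of $1/|\U|$.

\paragraph{Lipschitz $\Gamma_\M$.}
Write \eqref{eq:forward} as $\dot\mu_t=f(\mu_t,\pi_t)$, and let $J$ be the Jacobian in Assumption~\ref{ass:stable}(ii). Lyapunov's equation provides $a>0$ and an inner product on vectors with zero sum, with norm $|\cdot|$, such that $(Jv,v)\le-2a|v|^2$. By continuity, there are $\epsilon,\eta>0$ such that, on the convex set $\mathcal B=\{\nu\in\mathcal P(\X):|\nu-\nu_*|\le\epsilon\}$ and for all $\eta$-uniform $\pi$,
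\[
\big(f(\nu,\pi_t)-f(\nu',\pi_t),\,\nu-\nu'\big)\le-a|\nu-\nu'|^2.
\]
Since $\nu_*$ is a rest point under the uniform policy, we can decrease $\eta$ so that $|f(\nu_*,\pi_t)|<a\epsilon$. Then $\mathcal B$ is forward invariant.

At some time $t_0$, the flow of the uniform policy is within $\epsilon/2$ of $\nu_*$. After decreasing $\eta$ again, Gronwall's inequality puts the flow of every $\eta$-uniform policy in $\mathcal B$ at time $t_0$. Now compare the flows of two such policies, using Gronwall's inequality up to $t_0\wedge T$ and the displayed inequality afterwards. It follows that $\Gamma_\M$ is $C_1$-Lipschitz on $\eta$-uniform policies in the uniform metrics.

\paragraph{Lipschitz $\Gamma_\Pi\circ\Gamma_Q$.}
Take $\mu,\mu'\in\M$ and the interpolated data $r^\theta,\tilde\Lambda^\theta$ from the proof of Theorem~\ref{thm:upper}. Under an $\eta$-uniform policy, the rates on the edges of Assumption~\ref{ass:stable}(i) are bounded below, and all exit rates are at most $B$. So from any state, the probability of being in the distinguished state one time unit later is bounded below. Hence \eqref{eq:mix} holds for these policies with $C_2e^{-c_2(s-t)}$ in place of $e^{-\kappa(s-t)}$, for some $C_2\ge1$ and $c_2>0$.

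Put $\bar b=C_2(M+R/c_2)$. If $\osc V\le\bar b+1$ on $[t,T]$, then $\osc{Q(x,\cdot)}\le R+\lambda(\bar b+1)$ there. For $\alpha$ above a constant $C_3$, both $\pi$ and the policy $\hat\pi$ used for \eqref{eq:value} are then $\eta$-uniform on $[t,T]$. The argument for \eqref{eq:value} now gives $\osc{V_t}\le\bar b$. By continuity, starting from $\osc{V_T}\le\bar b$, we conclude that $\osc V\le\bar b$ and that $\pi$ is $\eta$-uniform on all of $[0,T]$. Then \eqref{eq:Z} yields
\[
\|\partial_\theta\pi_t(\cdot\mid x)\|\le\alpha^{-1}(1+\lambda C_2/c_2)(L+K\bar b)\sup\delta.
\]
So for $\alpha\ge C_3$, the map $\Gamma_\Pi\circ\Gamma_Q$ is $C_4/\alpha$-Lipschitz and takes values in the $\eta$-uniform policies. Composing it with $\Gamma_\M$ proves the theorem.
\end{thmproof}

\subsection{System description}\label{app:game}
The game used for Theorem~\ref{thm:lower} has states $(i,j)\in\{-1,0,1\}\times\{-1,1\}$ and actions $u=\pm1$. The coordinate $i$ is an opinion, with $0$ meaning undecided. The label $j$ carries a fixed reward. The initial distribution is uniform on the two states $(0,\pm1)$.

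For $0<\varepsilon<\min\{\lambda/2,R\}$, let $\lambda_\varepsilon=\lambda-2\varepsilon$, $R_\varepsilon=R-\varepsilon$ and $\kappa_\varepsilon=\kappa+4\varepsilon$. Let $\chi$ be the projection of $\mathbb R$ onto $[-\varepsilon/(K+L),\varepsilon/(K+L)]$, and put
\[
m(\nu)=\chi\Big(\sum_{i,j}i\,\nu(i,j)\Big),\qquad\xi(i,u)=i+\sigma u\mathbf 1_{i=0}\in\{-1,0,1\}.
\]
The rewards are
\[
r((i,j),u,\nu)=R_\varepsilon j+L\,m(\nu)\,\xi(i,u),\qquad q(i,j)=Mj.
\]
An agent in state $(i,j)$ who plays $u$ makes the following jumps. Rates with the same target add up, and a jump to the current state has no effect.
\begin{itemize}
\item \emph{Decision:} if $i=0$, to $(u,j)$ at rate $\lambda_\varepsilon$.
\item \emph{Reset:} to each of $(0,\pm1)$ at rate $\kappa/2$.
\item \emph{Noise and interaction:} to each $(i',j')\in\{-1,1\}^2$ at rate $\varepsilon+\frac K4m(\nu)\big(i'+\xi(i,u)j'\big)$.
\end{itemize}

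We check that this game lies in $\mathcal G_\sigma$. The function $m$ is $1$-Lipschitz, and $L|m|$ and $K|m|$ are at most $\varepsilon$. So the rates are nonnegative and \eqref{A1} holds. The four numbers $i'+\xi j'$ sum to zero, and their absolute values sum to $4$. This gives \eqref{A2}, including the diagonal entry. Changing the action changes each interaction rate by at most $\varepsilon/2$, so the left side of \eqref{A3} is at most $\lambda_\varepsilon+2\varepsilon=\lambda$. Each of the two reset targets contributes at least $\kappa/2$ to \eqref{A4}. Finally, if $\sigma=0$, then $\xi$ does not depend on $u$, so the game is separable.

\end{document}
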